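\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Loss}{\mathcal L}

\title{Identifying Latent Dynamics from Noisy Views:\\
A Short Proof via Conditional Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated noisy measurements of a latent dynamical system allow contrastive
learning to recover its state and its transition map up to a common affine
change of coordinates. We give a short, self-contained proof of this theorem of
Muratore and Mathis. The density ratio of the noisy data is a conditional
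expectation of the clean one, and conditional expectation contracts $L^1$. One
inequality therefore replaces the tail bounds and the posterior concentration of
the original proof, and a linear system replaces its Jacobian computation. We
also show that the hypothesis on the scalar potential, in the form in which the
original proof uses it, is necessary as well as sufficient for recovering the
dynamics. A potential class that merely contains the marginal correction is not
enough. The same proof covers Poisson observations with injective rates.
\end{abstract}

\section{Introduction}

A model of latent dynamics can be interpreted only if the data determine it up
to a small family of coordinate changes. \citet[Theorem~1]{mm} give such a
guarantee for the all-views version of their contrastive algorithm
\textsc{dysco}. As the number of noisy views grows, the learned state becomes an
affine function of the true state, and the same affine map conjugates the true
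transition to the learned one.

Most of their five-step proof is spent removing the observation noise. It bounds
the tails of the view average, deduces that the posterior of the state
concentrates, writes the optimal score through a double integral against two
posteriors, and passes to the limit in that integral. The last passage is
delicate, since the posteriors are shown to converge weakly and the integrand is
typically unbounded. Yet the remainder of the proof depends on the noise only
through one density ratio. This suggests a question: \emph{can that ratio be
controlled directly, without studying the posterior?}

It can, and this note makes three contributions.
\begin{itemize}
\item[\emph{(i)}] \emph{A shorter proof}. We prove the theorem in three
elementary steps, with no tail bounds, posteriors or derivatives. No result on
contrastive learning or identifiability is imported.
\item[\emph{(ii)}] \emph{The exact role of the potential}. The state is
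recovered whatever the potential does. The dynamics are recovered if and only if
the learned potential supplies the marginal correction.
\item[\emph{(iii)}] \emph{Weaker hypotheses}. The proof allows state-dependent
observation noise. With one more estimate it also covers minimizers that are
optimal only among models of the \textsc{dysco} form, a case that the original
argument does not treat.
\end{itemize}

\textbf{Related Work} The closest work is \citet{mm}, whose proof is the only
one we know for the noisy theorem. It extends the noiseless result of
\citet{laiz}. We keep two short arguments from it: the reduction to the one-step
loss, and the final comparison of the minimizers of two quadratics.
\citet{mz} obtain affine state recovery in the presence of nuisance variables.
They assume that the observations preserve all predictive information, which
generally fails for finitely many noisy views.

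Our tools are known. The optimal InfoNCE score was described by \citet{oord},
and we derive it by the symmetrization of \citet{mc}. Averaging many views to
remove noise appears in \citet{gresele}. Our contraction argument is the
standard proof of the $L^1$ part of L\'evy's upward martingale theorem, and using
that theorem for statistical consistency goes back to \citet{doob}. Subtracting
scores at reference points to obtain a linear system is the method of
\citet{khemakhem} and \citet{roeder}. Finally, \citet{shu} observed in another
model that a contrastive objective need not make the learned dynamics accurate.

\section{Noisy Views Determine the Latent Dynamics}
\label{sec:theorem}

\textbf{Problem definition} The setting is that of \citet{mm}. States in $\R^d$
and their $V$ views in $\R^D$ satisfy
\[
 x_{t+1}=F(x_t)+\varepsilon_t,\qquad y_t^a=g(x_t)+\xi_t^a,\qquad a=1,\dots,V.
\]
Here $F$ is a $C^2$ diffeomorphism of $\R^d$, the $\varepsilon_t$ are i.i.d.\
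$\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $g$ is a $C^1$ bi-Lipschitz
embedding with lower constant $m_g>0$. The noises $\xi_t^a$ are independent of
each other and of the states, have mean $\mu$, and are uniformly sub-Gaussian.
The observation channel is the same at all times.

Let $p(w\mid x)$ be the transition density and $q$ the common marginal density
of the states. Since $q(w)=\int p(w\mid x)q(x)\,dx$ is a Gaussian mixture, it is
positive and continuous. So is the clean density ratio
$\rho(x,w)=p(w\mid x)/q(w)$. With $W=(2\Sigma)^{-1/2}$,
\begin{equation}
 \log\rho(x,w)=-\|W(F(x)-w)\|^2-\log q(w)+\text{const}.
 \label{eq:rho}
\end{equation}

\textbf{Model definition} A model is a tuple $(H_V,\widehat F_V,\alpha_V)$ of an
encoder $H_V:(\R^D)^V\to\R^d$, a transition map and a scalar potential. Its
forward one-step score is
\begin{equation}
 \Psi_V(Y,Y')=-\|\widehat F_V(H_V(Y))-H_V(Y')\|^2-\alpha_V(H_V(Y')).
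 \label{eq:score}
\end{equation}
As in the original, the limit of infinite trajectory length means that we use
the population loss. Draw an anchor $x\sim q$, a positive
$w_0=F(x)+\varepsilon$, and $N\ge1$ independent negatives $w_1,\dots,w_N\sim q$.
Let $Y,Y_0,\dots,Y_N$ be their $V$-tuples of views, and call the joint law $P$.
The one-step InfoNCE loss of a measurable score $\psi$ is
\begin{equation}
 \Loss_V^{1,0}[\psi]=\E_P[-\log\pi_0],\qquad
 \pi_j=\frac{e^{\psi(Y,Y_j)}}{\sum_{i=0}^Ne^{\psi(Y,Y_i)}}.
 \label{eq:loss}
\end{equation}
The full objective is a finite sum
$\Loss_V=\sum\lambda^{k_1,k_2}\Loss_V^{k_1,k_2}$, with nonnegative weights, of
InfoNCE losses for different rollout horizons. A constituent is \emph{active} if
its weight is positive. Each has a finite infimum, and we need nothing else
about the other horizons.

\begin{theorem}[Affine recovery from noisy views; \citealp{mm}]
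\label{thm:main}
Let $\U\subseteq\R^d$ be a nonempty open set, and let
$(H_V,\widehat F_V,\alpha_V)$ be global minimizers of $\Loss_V$ along a sequence
$V\to\infty$. Suppose that:
\begin{enumerate}
\item[\textnormal{(A1)}] For each $V$, one tuple attains the infima of all
active constituents, and $\lambda^{1,0}>0$.
\item[\textnormal{(A2a)}] $H_V(Y)\to r(x)$ in probability and
$\widehat F_V\to\widehat F$ in $C^1_{\rm loc}$ on the learned support, where $r$
and $\widehat F$ are $C^1$.
\item[\textnormal{(A2b)}] The potential supplies the marginal correction
$\log q$ up to a constant: for two independent samples $(w_0,Y_0)$ and
$(w_1,Y_1)$,
\[
 \delta_V:=\bigl[\alpha_V(H_V(Y_0))-\log q(w_0)\bigr]
          -\bigl[\alpha_V(H_V(Y_1))-\log q(w_1)\bigr]\to0
 \quad\text{in probability}.
\]
\end{enumerate}
Then there are $L\in\mathrm{GL}(d)$ and $b\in\R^d$ with
\begin{align}
 r(x)&=Lx+b, && x\in\U, \label{eq:state}\\
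 \widehat F(z)&=LF\bigl(L^{-1}(z-b)\bigr)+b, && z\in r(\U). \label{eq:dyn}
\end{align}
\end{theorem}

\begin{proof}
The three steps are given in Appendix~\ref{app:proof}.
\end{proof}

The limits in probability are needed only on the event that the states involved
lie in $\U$. The learned support can be any set containing $r(\U)$ that is open
or contains the encoder outputs. Two clauses of the original statement admit
more than one reading, and we account for each.

\textbf{The infimum in (A1)} The original proof takes (A1) to mean that
minimizers realize the Bayes-optimal one-step score. That is, the infimum of
$\Loss_V^{1,0}$ is its infimum over all measurable scores.
Appendix~\ref{app:proof} uses this reading. Appendix~\ref{app:class} shows that
the theorem also holds if the infimum is only over tuples, with no restriction
on their architecture.

\textbf{The potential in (A2)} Our (A2a) and (A2b) are the two parts of the
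original (A2). \citet{mm} introduce the potential as the term that supplies
$\log q$, and their Step~5 cancels it against $\log q$. This cancellation is
(A2b). Their hypothesis, however, is worded in terms of what the potential
\emph{class} can represent. If it is read as asking only that the class contain
$\log q$, then \eqref{eq:dyn} is false, as we show next. Our proof gives
\eqref{eq:state} without (A2b), and shows that under (A1) and (A2a) conclusion
\eqref{eq:dyn} is \emph{equivalent} to (A2b). So (A2b) cannot be weakened.

\section{A Free Potential Does Not Determine the Dynamics}
\label{sec:example}

\textbf{Data generating process} Take $d=D=1$, $F(x)=x/2$ and $\Sigma=3/4$, so
that $q$ is standard normal. Let $g$ be the identity, let the observation noise
be standard normal, and let only $\Loss_V^{1,0}$ be active. Allow all continuous
potentials.

The view averages $\bar Y,\bar Y_0$ are sufficient for the states. Under $P$
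they are centered and jointly Gaussian, with variances $s=1+1/V$ and covariance
$1/2$. Put $\tau=s-1/(4s)$. The log density ratio of the views is symmetric in
its two arguments, and up to a constant it equals
\[
 -\frac1{2\tau}\Bigl(\frac{\bar Y}{2s}-\bar Y_0\Bigr)^2+\frac{\bar Y_0^2}{2s}
 \;=\;
 -\frac1{2\tau}\Bigl(\bar Y-\frac{\bar Y_0}{2s}\Bigr)^2+\frac{\bar Y^2}{2s}.
\]

\textbf{Two minimizers} This score is Bayes-optimal (Step~1 below), and terms
that depend only on the anchor do not affect the loss. The two sides therefore
give two Bayes-optimal tuples:
\begin{align*}
 H_V&=\frac{\bar Y}{\sqrt{2\tau}}, & \widehat F_V(z)&=\frac z{2s},
   & \alpha_V(z)&=-\frac{\tau z^2}{s};\\
 H_V&=\frac{\bar Y}{2s\sqrt{2\tau}}, & \widehat F_V(z)&=2sz,
   & \alpha_V(z)&=0.
\end{align*}
Both satisfy (A1) and (A2a). The first satisfies (A2b) and recovers
$\widehat F(z)=z/2$. The second has limit $\widehat F(z)=2z$, which no affine map
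conjugates to $F$.

\section{Discussion}

Observation noise replaces the density ratio by a conditional expectation of it.
Any consistent estimator of the state undoes this in the limit, so the rate of
estimation and the shape of the posterior play no role. After that, the part of
the score that couples anchor and candidate determines the state, and the part
that depends on the candidate alone fixes the dynamics.

\textbf{Limitations} Like the original, the result is asymptotic, concerns the
all-views encoder, and assumes that the minimizers converge. It does not cover
the single-view encoder used in practice. Our counterexample uses the one-step
loss alone, and we do not determine when further active horizons force (A2b).

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{Proof of the Main Theorem}
\label{app:proof}

We first prove the theorem, and then draw two further conclusions from the
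argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be the law obtained from $P$ by drawing $w_0$ independently from $q$,
like a negative. Then $dP/dQ=\rho(x,w_0)$. Define the noisy density ratio
\[
 \rho_V(Y,Y_0)=\E_Q[\rho(x,w_0)\mid Y,Y_0],
\]
choosing a version with values in $(0,\infty)$. All limits in probability below
are under $Q$.

\paragraph{Step 1: A minimizer learns the noisy ratio.}
By (A1) the minimum of $\Loss_V$ is the weighted sum of the separate infima, so
$\Psi_V$ minimizes $\Loss_V^{1,0}$. For any score $\psi$, change measure in
\eqref{eq:loss}, condition on the views, and use the exchangeability of the
$N+1$ candidates under $Q$:
\[
 \Loss_V^{1,0}[\psi]=\E_Q\bigl[-\rho_V(Y,Y_0)\log\pi_0\bigr]
 =\frac1{N+1}\,\E_Q\Bigl[-\sum_{j=0}^N\rho_V(Y,Y_j)\log\pi_j\Bigr].
\]
By Gibbs' inequality, the last integrand is minimized over probability vectors
exactly when $\pi_j\propto\rho_V(Y,Y_j)$. The score $\log\rho_V$ achieves this
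everywhere. Its loss is finite, being at most the loss $\log(N+1)$ of $\psi=0$.
Hence $\Psi_V$ achieves it almost surely, and
\begin{equation}
 \Psi_V(Y,Y_0)-\Psi_V(Y,Y_1)=\log\rho_V(Y,Y_0)-\log\rho_V(Y,Y_1)
 \qquad Q\text{-a.s.}
 \label{eq:opt}
\end{equation}

\paragraph{Step 2: The noisy ratio converges to the clean ratio.}
The formula $G_i(v)=\inf_u\{u_i+\|v-g(u)\|/m_g\}$ defines a Lipschitz map
$G:\R^D\to\R^d$ with $G\circ g=\mathrm{id}$ \citep{mcshane}. Let $\bar Y$ be the
average of the views in $Y$. By Chebyshev's inequality,
$\hat x:=G(\bar Y-\mu)\to x$ in probability. Define $\hat w_j$ from $Y_j$ in the
same way.

Fix $n$, write $\rho=\rho(x,w_0)$, and put $f_V=\min\{\rho(\hat x,\hat w_0),n\}$.
Conditional expectation given $(Y,Y_0)$ contracts $L^1$, fixes $f_V$, and sends
$\rho$ to $\rho_V$. Therefore
\begin{equation}
 \E_Q|\rho_V-\rho|\le\E_Q|\rho_V-f_V|+\E_Q|f_V-\rho|\le2\,\E_Q|f_V-\rho|.
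 \label{eq:contraction}
\end{equation}
By bounded convergence, the right side tends to $2\,\E_Q(\rho-n)_+$ as
$V\to\infty$. This is arbitrarily small for large $n$, because $\E_Q\rho=1$. So
$\rho_V\to\rho$ in $L^1(Q)$. Since $\rho>0$, \eqref{eq:opt} gives
\begin{equation}
 \Psi_V(Y,Y_0)-\Psi_V(Y,Y_1)\to\log\rho(x,w_0)-\log\rho(x,w_1)
 \quad\text{in probability}.
 \label{eq:key}
\end{equation}

\paragraph{Step 3: Differences of scores give a linear system.}
For $x,w\in\U$, set
\[
 a(x)=\widehat F(r(x)),\qquad
 \Delta(x,w)=\|a(x)-r(w)\|^2-\|W(F(x)-w)\|^2.
\]
Work on the event $\{x,w_0,w_1\in\U\}$. By (A2a), $H_V(Y_j)\to r(w_j)$ for
$j=0,1$ and $\widehat F_V(H_V(Y))\to a(x)$ in probability. Substituting
\eqref{eq:rho} and \eqref{eq:score} into \eqref{eq:key} yields
\begin{equation}
 \delta_V\to\Delta(x,w_1)-\Delta(x,w_0)\quad\text{in probability}.
 \label{eq:delta}
\end{equation}
The left side does not involve the anchor, so two independent anchors give the
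same limit almost surely. As $\Delta$ is continuous and $q>0$, the difference
$\Delta(x,w)-\Delta(x,w')$ does not depend on $x\in\U$, for any $w,w'\in\U$. Fix
$u_0\in\U$, take $w'=u_0$, and compare the anchors $x$ and $u_0$. Only the cross
terms of the squares survive:
\begin{equation}
 \langle a(x)-a(u_0),\,r(w)-r(u_0)\rangle
 =\langle F(x)-F(u_0),\,W^2(w-u_0)\rangle,\qquad x,w\in\U.
 \label{eq:bilinear}
\end{equation}
Since $F(\U)$ is open, there are $u_1,\dots,u_d\in\U$ for which the matrix $B$
with rows $F(u_i)-F(u_0)$ is invertible. Let $A$ have rows $a(u_i)-a(u_0)$.
Taking $x=u_1,\dots,u_d$ in \eqref{eq:bilinear} gives
\[
 A\bigl(r(w)-r(u_0)\bigr)=BW^2(w-u_0),\qquad w\in\U.
\]
The right side fills an open set, so $A$ is invertible. This proves
\eqref{eq:state}, with $L=A^{-1}BW^2$.

Now use (A2b). By \eqref{eq:delta} and continuity, for each $x\in\U$ the
polynomial
\[
 w\mapsto\|a(x)-Lw-b\|^2-\|W(F(x)-w)\|^2
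\]
is constant on $\U$, hence on $\R^d$. Its two terms therefore have the same
minimizer, that is, $L^{-1}(a(x)-b)=F(x)$. This is \eqref{eq:dyn}.
\end{proof}

\begin{remark}[Necessity of the marginal correction]
Only the last paragraph uses (A2b). Conversely, assume (A1), (A2a) and
\eqref{eq:dyn}. Substituting $a=LF+b$ and \eqref{eq:state} into
\eqref{eq:bilinear} gives $L^\top L=W^2$. Then $\Delta\equiv0$, and
\eqref{eq:delta} is (A2b).
\end{remark}

\begin{remark}[Poisson observations]
The proof applies to any channel that acts independently on each sample and
admits an estimator $\hat x\to x$ in probability. Suppose the views are
conditionally independent Poisson vectors with a continuous injective rate
$\nu(x)$. Chebyshev's inequality, applied given $x$, shows that
$\bar Y\to\nu(x)$ in probability. The inverse of $\nu$ is Borel on its
$\sigma$-compact image, so there are continuous maps $G_n:\R^D\to\R^d$ with
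$G_n(\nu(x))\to x$ in probability. Then $\hat x=G_{n(V)}(\bar Y)$ is consistent
if $n(V)\to\infty$ slowly enough, and the theorem holds for this channel.
\end{remark}

\section{Minimizers Within the Model Class}
\label{app:class}

At finite $V$, no score of the form \eqref{eq:score} need be Bayes-optimal. Here
we go beyond the original argument and assume only that the infima in (A1) are
over tuples with $H_V$ measurable, $\widehat F_V$ a $C^2$ diffeomorphism of
$\R^d$, and $\alpha_V$ continuous, or over any larger class. Some such richness
is needed, since a class of constant encoders identifies nothing. As before,
$\Psi_V$ minimizes $\Loss_V^{1,0}$ over the class. Step~3 uses Steps~1 and~2 only
through \eqref{eq:key}, so we prove that limit.

\paragraph{It suffices to approach the clean loss.}
Let $\bar\rho$ be the average of $\rho(x,w_0),\dots,\rho(x,w_N)$, let
$\pi^\star$ be the probability vector proportional to these numbers, and let
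$\Loss^\star=\E_P[-\log\pi_0^\star]$. The symmetrization of Step~1, without the
conditioning, gives $\Loss^\star\le\log(N+1)$ and
\[
 \Loss_V^{1,0}[\Psi_V]-\Loss^\star
 =\E_Q\bigl[\bar\rho\;\mathrm{KL}(\pi^\star\,\|\,\pi)\bigr].
\]
Suppose that $\limsup_V\Loss_V^{1,0}[\Psi_V]\le\Loss^\star$. Since $\bar\rho>0$,
the divergence then tends to zero in probability. By Pinsker's inequality
$\pi\to\pi^\star$, and taking $\log(\pi_0/\pi_1)$ gives \eqref{eq:key}.

\paragraph{The true model in bounded coordinates approaches it.}
Let $h_n(u)=n\tanh(Wu/n)$, with $\tanh$ applied coordinatewise, and put
\[
 k_n(u,w)=e^{-\|h_n(F(u))-h_n(w)\|^2},\quad
 q_n(w)=\int k_n(u,w)q(u)\,du,\quad
 R_n(u,w)=\frac{k_n(u,w)}{q_n(w)}.
\]
Each $\log R_n$ is bounded and continuous, and $R_n\to\rho$ pointwise by
dominated convergence.

Project the estimators of Step~2 onto the ball of radius $V$, which keeps them
consistent. By changing $\tanh$ outside a large interval, choose a smooth
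diffeomorphism $h$ of $\R^d$ that equals $h_n$ on this ball and on its image
under $F$. The tuple
$\bigl(h(\hat x),\ h\circ F\circ h^{-1},\ \log q_n\circ h^{-1}\bigr)$ is in the
class, and its score at $(Y,Y_j)$ is $\log R_n(\hat x,\hat w_j)$. Minimality and
bounded convergence give, for each $n$,
\[
 \limsup_V\Loss_V^{1,0}[\Psi_V]\le\E_P\,\ell_n,\qquad
 \ell_n=\log\Bigl(1+\frac{S_n}{R_n(x,w_0)}\Bigr),\qquad
 S_n=\sum_{j=1}^NR_n(x,w_j).
\]
Since $q_n\le1$ and $\tanh$ is $1$-Lipschitz,
$R_n(x,w_0)\ge e^{-\|W\varepsilon\|^2}$. Hence
\[
 0\le\ell_n\le\|W\varepsilon\|^2+\log(1+S_n)\le\|W\varepsilon\|^2+\sqrt{S_n}.
\]
The definition of $q_n$ gives $\E_PS_n=N$. So the $\ell_n$ are bounded in
$L^2(P)$, and thus uniformly integrable. They converge pointwise to
$-\log\pi_0^\star$, so $\E_P\,\ell_n\to\Loss^\star$, as required. \qed

\end{document}
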